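\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}

\begin{document}
\title{Two-Sided Error Estimates for the Adaptive Multivariable Smooth Second-Order Sliding Mode Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, the steady-state errors of the adaptive multivariable smooth second-order sliding mode algorithm for each individual disturbance. The results hold in every dimension, for every exponent parameter $m>2$ and for all positive design gains. The disturbance acting on the plant is only assumed measurable and locally bounded. The sliding variable, its derivative and the adaptive gain are all bounded if and only if the increments of the disturbance over time steps at most one are uniformly bounded. In that case, the ultimate bounds of the sliding variable and of its derivative are equivalent to two explicit moduli of smoothness of the disturbance, evaluated at the final gain. The constants depend only on $m$ and the design gains. For a positive adaptation rate, the final gain is also estimated, and under a constant disturbance the settling time from an initial state of large norm $X$ has exact order $\sqrt{\ln X}$.
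\end{abstract}

\begin{IEEEkeywords}
Adaptive multivariable smooth second-order sliding mode, Disturbance observer, Fast finite-time convergence, Modulus of smoothness, Ultimate bound.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{econd-order} sliding modes reject matched disturbances by means of a continuous control. The best known example is the super-twisting algorithm \cite{Levant}, which has been equipped with linear correction terms \cite{Moreno} and smoothed by changing its exponents \cite{Shtessel}. Multivariable versions were developed in \cite{Nagesh,Tian,Lopez}, and recent work reduces the conservatism of their gain conditions for Lipschitz disturbances \cite{Nunes}.

Extending the scalar scheme of \cite{WangLi}, Wang \cite{Wang} combined smoothing, linear terms and gain adaptation in one multivariable algorithm. It has an exponent parameter $m>2$ and design gains $k_1,\dots,k_4$. Under the condition
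\begin{equation}\label{old}
m^2k_3k_4>\Big(\frac{m^3k_3}{m-1}+(2m-1)^2k_1^2\Big)k_2^2,
\end{equation}
Proposition~1 of \cite{Wang} gives finite-time convergence for a constant disturbance, and convergence to some neighborhood of the origin if the disturbance has a bounded derivative. It gives no bound for the adaptive gain and no lower estimate for the errors.

Finer information is available for related systems with constant gains. For homogeneous algorithms, input-to-state stability yields upper bounds in terms of the supremum of the perturbation \cite{Bernuau,Cruz}. For under-tuned scalar super-twisting loops with periodic perturbations, Papageorgiou and Edwards \cite{Papa} obtained an upper bound that involves the period. It is also known that perturbations with small moving averages can have a small effect \cite{Strauss,Efimov}. To our knowledge, none of these results determines the size of the errors caused by an arbitrary given disturbance.

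In this paper, we do so for the algorithm of \cite{Wang}, with $m>2$ and without \eqref{old}. We characterize the disturbances for which the closed loop is bounded. For each of them, we give matching upper and lower estimates for the ultimate bounds of the sliding variable and of its derivative. The latter is the estimation error when the algorithm serves as a disturbance observer. For a positive adaptation rate, we also bound the final gain, and for constant disturbances we replace the settling-time bound $O(\ln X)$ that follows from \cite{Wang} by the exact order $\sqrt{\ln X}$, where $X$ is the (large) norm of the initial state.

The tools have several sources. Stability of the unperturbed constant-gain loop for all positive gains follows from the classical energy argument. We shift this energy to a forced equilibrium, as in \cite{Hines}, and add a cross term, as in \cite{Mazenc}. Lemma~\ref{inc} is of the type known for shifted $N$-functions \cite{Diening}. Steklov means and Whitney's inequality are standard \cite{DeVore}, and two-sided estimates for individual functions are known in approximation theory as strong converse inequalities \cite{Ditzian}.

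Section II contains the lemmas. Section III states and proves the main result. Section IV applies it to a controller and an observer, and Section V concludes.

Notation: $\nm{\cdot}$ is the Euclidean norm and $a_+=\max\{a,0\}$. The positive constants $c,C$ may change from line to line and \emph{depend only on $m,k_1,\dots,k_4$}. We write $a\asymp b$ for $cb\le a\le Cb$. Moreover, $\Delta_hf(t)=f(t+h)-f(t)$ and $\Delta_h^2=\Delta_h\Delta_h$.

\section{Preliminaries}

Fix $m>2$ and $k_1,\dots,k_4>0$, and put $\mu=1/m$, $\beta=1/(m-1)$. For $x\in\mathbb R^n$ define
\begin{equation}\label{phi}
\phi_1(x)=\frac{k_1x}{\nm x^{\mu}}+k_2x,\quad
\phi_2(x)=\frac{k_3x}{\nm x^{2\mu}}+k_4x,
\end{equation}
with $\phi_i(0)=0$. Write $\nm{\phi_i(x)}=\varphi_i(\nm x)$. For $p\in\mathbb R^n$ and $r,s>0$ let
\begin{gather*}
\nu_p(r)=1+(\nm p+r)^{-\mu},\qquad \sigma_p(r)=r\nu_p(r),\\
\ell_p(s)=1+(\nm p^{1-\mu}+s)^{-\beta},
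\end{gather*}
and $\sigma_p(0)=0$. For $A\ge1$,
\begin{equation}\label{scale}
A^{-\mu}\le\frac{\nu_p(Ar)}{\nu_p(r)}\le1,\qquad
A^{-\beta}\le\frac{\ell_p(As)}{\ell_p(s)}\le1 .
\end{equation}
Since $2\mu<1$ and $\beta<1$, the functions $\sigma_p(r)$, $r\nu_p(r)^2$ and $s\ell_p(s)$ increase from $0$ to $\infty$. We also have
\begin{gather}
(\nm p+r)^{1-\mu}\le\nm p^{1-\mu}+\sigma_p(r),\label{sub}\\
\ell_p(\sigma_p(r))\le\nu_p(r)\le3\ell_p(\sigma_p(r)).\label{comp}
\end{gather}
Indeed, with $b=\nm p+r$, \eqref{sub} follows from $b^{1-\mu}=b^{-\mu}\nm p+b^{-\mu}r$, and it gives the left half of \eqref{comp}. For the right half, either $b\ge1$ and $\nu_p(r)\le2$, or $b<1$ and the right side of \eqref{sub} is at most $3b^{1-\mu}$.

\begin{lemma}[increments of the nonlinearities]\label{inc}
Let $F_i(e)=\phi_i(p+e)-\phi_i(p)$, $r=\nm e>0$ and $\nu=\nu_p(r)$. Then, for $i=1,2$,
\[
\nm{F_i}\asymp\nu^ir,\qquad F_i^Te\asymp\nu^ir^2,\qquad F_1^TF_2\ge c\nu^3r^2 .
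\]
In particular, $\nm{F_i}\le Cr\nu_0(r)^i$ for every $p$.
\end{lemma}

\begin{IEEEproof}
Put $F_0=e$, $\varphi_0(s)=s$, $a=\nm{p+e}$, $b=\nm p$ and $\bar a=\max\{a,b\}\asymp\nm p+r$. Let $\chi$ be the cosine of the angle between $p+e$ and $p$, with $\chi=1$ if $ab=0$. Each $\varphi_i$ is increasing and concave and vanishes at $0$. Hence, for $i,j\in\{0,1,2\}$,
\begin{align*}
F_i^TF_j&=[\varphi_i(a)-\varphi_i(b)][\varphi_j(a)-\varphi_j(b)]\\
&\quad+(1-\chi)[\varphi_i(a)\varphi_j(b)+\varphi_i(b)\varphi_j(a)]\\
&\ge\varphi_i'(\bar a)\varphi_j'(\bar a)[(a-b)^2+2(1-\chi)ab].
\end{align*}
The last bracket equals $r^2$ and $\varphi_i'(\bar a)\asymp\nu^i$, which gives all lower bounds. If $r\le\nm p/2$, the Jacobian of $\phi_i$ has norm at most $C\nu^i$ on the segment from $p$ to $p+e$. Otherwise $\nm{F_i}\le2\varphi_i(3r)\le C\nu^ir$. This gives the upper bounds.
\end{IEEEproof}

\begin{lemma}[Lyapunov function at a forced equilibrium]\label{lyap}
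There is $c_0>0$, depending only on $m,k_1,\dots,k_4$, with the following property. For every $p$ there is a continuous function $Y_p(e,\zeta)$, of class $C^1$ away from the origin, such that
\begin{equation}\label{Yeq}
Y_p\asymp\sigma_p(\nm e)+\nm\zeta,\qquad \ell_p(Y_p)\nm e\le CY_p ,
\end{equation}
and along every solution of
\begin{equation}\label{shift}
\dot e=-F_1(e)+\zeta+g(t),\qquad\dot\zeta=-F_2(e)+q(t),
\end{equation}
one has, almost everywhere on $\{Y_p>0\}$,
\begin{equation}\label{Ydot}
\dot Y_p\le-\ell_p(Y_p)\big(2c_0Y_p-C\nm g\big)+C\nm q .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $\sigma=\sigma_p(\nm e)$, $\nu=\nu_p(\nm e)$ and
\[
E=\tfrac12\nm\zeta^2+\int_0^1F_2(se)^Te\,ds,\quad N=\sqrt E,\quad\ell=\ell_p(N).
\]
As $\phi_2$ is a gradient, $\nabla_eE=F_2(e)$. Lemma~\ref{inc} and \eqref{scale} give $N\asymp\sigma+\nm\zeta$. Then \eqref{scale} and \eqref{comp} give $\ell\le C\nu$ for $e\ne0$, and in all cases
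\[
\ell\nm e\le C\sigma,\qquad\nm{F_2}\le CN\ell,\qquad F_1^TF_2\ge c\ell\sigma^2 .
\]
For the second inequality we used $\nu\sigma\le3\sigma\ell_p(\sigma)\le CN\ell$. Therefore
\begin{align*}
\dot E&=-F_1^TF_2+F_2^Tg+\zeta^Tq\\
&\le-c\ell\sigma^2+CN(\ell\nm g+\nm q),\\
\tfrac{d}{dt}(e^T\zeta)&=\nm\zeta^2-F_1^T\zeta-F_2^Te+g^T\zeta+q^Te\\
&\ge\tfrac12\nm\zeta^2-C\sigma^2-CN(\nm g+\nm q/\ell).
\end{align*}
Let $W=E-\gamma\ell\,e^T\zeta$ with $\gamma>0$. Then
\[
\dot W=\Big(1-\frac{\gamma\ell_p'(N)\,e^T\zeta}{2N}\Big)\dot E-\gamma\ell\,\tfrac{d}{dt}(e^T\zeta).
\]
We have $|N\ell_p'(N)|\le\ell$ and $\ell|e^T\zeta|\le CE$. So, for a small $\gamma$ depending only on $m,k_1,\dots,k_4$, both $W/E$ and the factor in front of $\dot E$ lie in $[\frac12,\frac32]$, and
\[
\dot W\le-c\ell N^2+CN(\ell\nm g+\nm q).
\]
Take $Y_p=\sqrt W$ and use \eqref{scale} to replace $N$ by $Y_p$.
\end{IEEEproof}

From now on, $f:[0,\infty)\to\mathbb R^n$ is measurable and locally bounded, and $w(t)=\int_0^tf$. We shall use the identity
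\begin{equation}\label{Jid}
\Delta_{Js}^2f(t)=\sum_{i,j=0}^{J-1}\Delta_s^2f(t+(i+j)s).
\end{equation}

\begin{lemma}[Steklov mean {\cite{DeVore}}]\label{stek}
Suppose $\nm{\Delta_s^2w(t)}\le\omega$ for $t\ge t_*$ and $0\le s\le h$, where $h>0$. Then there is a $C^2$ function $\bar w$ such that, for $t\ge t_*$,
\begin{gather*}
\nm{w-\bar w}\le\omega,\qquad\nm{\ddot{\bar w}}\le9\omega/h^2,\\
\nm{f(t)-\dot{\bar w}(t)}\le\sup_{0\le s\le h}\nm{\Delta_s^2f(t)}.
\end{gather*}
\end{lemma}

\begin{IEEEproof}
Let $\bar w(t)$ be the mean of $2w(t+s)-w(t+2s)$, where $s=s_1+s_2$, over $(s_1,s_2)\in[0,h/2]^2$. Then $w-\bar w$ and $f-\dot{\bar w}$ are the means of $\Delta_s^2w$ and $\Delta_s^2f$, and $h^2\ddot{\bar w}=8\Delta_{h/2}^2w-\Delta_h^2w$.
\end{IEEEproof}

For $H>0$, let $S_H(a)=(1-H/\nm a)_+\,a$, with $S_H(0)=0$. This soft threshold is the identity minus the projection onto the ball of radius $H$. It is $1$-Lipschitz, and $\nm{S_H(a)}=(\nm a-H)_+$. If $\nm{S_H(a)-S_H(a')}\le M$, then
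\begin{equation}\label{soft}
\begin{aligned}
\nm{a-a'}&\le M+2H&&\text{always},\\
\nm{a-a'}&\le3M&&\text{if }\nm a\ge2H.
\end{aligned}
\end{equation}
The second line follows from the first when $M\ge H$. When $M<H$, both $S_H(a)$ and $S_H(a')$ are nonzero, so the unit vectors of $a$ and $a'$ differ by at most $2M/\nm{S_H(a)}\le2M/H$, and the line follows again. With $H=(Lh)^{m-1}$, define
\[
\Psi_f(t,h;L)=\nm{S_H(\Delta_hf(t+h))-S_H(\Delta_hf(t))}.
\]

\begin{lemma}[nearly affine or nearly constant]\label{dich}
Suppose $\Psi_f(t,s;1)\le M$ for $t\ge t_*$ and $0<s\le1$. Let $0<h\le1$, let $J\ge1$ be an integer, and let $I\subset[t_*+1,\infty)$ be a closed interval of length $Jh$. Then, uniformly on $I$, the function $f$ is either
\begin{itemize}
\item[(a)] within $CJ^2M$ of an affine function, or
\item[(b)] within $C(Jh^{m-1}+J^2M)$ of a constant.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
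Recall Whitney's inequality. Let $g$ be the difference between $f$ and its affine interpolant at the endpoints of an interval, and let $\omega$ bound the second differences of $f$ within that interval. Then $\sup\nm g\le\omega$, because reflecting the nearest endpoint in $t$ gives $2\nm{g(t)}\le\sup\nm g+\omega$.

Put $C_1=3+2/(2^{m-1}-2)$. If $\nm{\Delta_s^2f(t)}\le C_1M$ whenever $[t,t+2s]\subset I$ and $s\le h$, then \eqref{Jid} and Whitney's inequality give (a). Otherwise this fails for some such $t,s$, and \eqref{soft} yields
\begin{equation}\label{small}
\nm{\Delta_sf(t)}\le2s^{m-1},\qquad M\le(2^{m-1}-2)s^{m-1}.
\end{equation}
Then $\nm{\Delta_sf(t+s)}\le2s^{m-1}+M$, and so
\[
\nm{\Delta_{2s}f(t)}\le4s^{m-1}+M\le2(2s)^{m-1}.
\]
Thus \eqref{small} survives doubling of $s$, and we may assume $h/2<s\le h$.

Cover $I$ by at most $2J+2$ consecutive cells $[t+js,t+(j+1)s]\subset[t_*,\infty)$, including the cell $j=0$. The thresholded increments over adjacent cells differ by at most $M$. So the increment of $f$ over each cell has norm at most $2h^{m-1}+(2J+2)M$. On each cell, $f$ is within $M+2h^{m-1}$ of its affine interpolant, by \eqref{soft} and Whitney's inequality. Summing over the cells gives (b).
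\end{IEEEproof}

\section{Two-Sided Estimates for the Adaptive Multivariable Smooth Algorithm}

Consider the system
\begin{equation}\label{sys}
\begin{aligned}
\dot x_1&=-\phi_1(L_0x_1)+x_2,\qquad x_2=z+f(t),\\
\dot z&=-L_0\phi_2(L_0x_1),
\end{aligned}
\end{equation}
with $L_0(0)>0$, $\kappa\ge0$, $\varepsilon>0$ and
\begin{equation}\label{adapt}
\dot L_0=\begin{cases}\kappa,&\nm{x_1}\ge\varepsilon,\\0,&\nm{x_1}<\varepsilon.\end{cases}
\end{equation}
If $f$ is absolutely continuous and $d=\dot f$, this is exactly the system of \cite[Proposition~1]{Wang}, whose four time-varying gains are $k_1L_0^{1-\mu}$, $k_2L_0$, $k_3L_0^{2-2\mu}$ and $k_4L_0^2$. The case $\kappa=0$ is that of a constant gain.

Solutions are understood in the sense of Filippov \cite{Filippov}, so $\dot L_0\in[0,\kappa]$ when $\nm{x_1}=\varepsilon$. They exist for all $t\ge0$, since $L_0\le L_0(0)+\kappa t$ and the $\phi_i$ grow linearly. Uniqueness is not needed. At every $t$, the symbol $\dot x_1$ denotes the right side of the first equation. We write $L_\infty=\lim_{t\to\infty}L_0(t)$.

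The disturbance is measured by
\begin{align*}
D&=\sup_{t\ge0}\ \sup_{0\le h\le1}\nm{\Delta_hf(t)},\\
\cR_f(L)&=\limsup_{t\to\infty}\sup_{0<h\le1/L}\big(\nm{\Delta_h^2w(t)}-L^{m-1}h^m\big)_+,\\
\cV_f(L)&=\limsup_{t\to\infty}\sup_{0<h\le1/L}\Psi_f(t,h;L).
\end{align*}
Let $\overline{\cR}_f(L)$ be defined like $\cR_f(L)$, with $\sup_{t\ge0}$ in place of the upper limit.

\begin{proposition}\label{main}
Let $n\ge1$, $m>2$ and $k_1,\dots,k_4>0$ be arbitrary, and let $f$ be measurable and locally bounded. The following statements hold for every solution of \eqref{sys}, \eqref{adapt}.

(i) If $f$ is constant, then $(x_1,\dot x_1)$ reaches the origin at a finite time $T$ and stays there. If also $\kappa>0$, there is $X_0$, depending only on $m,k_1,\dots,k_4,\kappa,\varepsilon,L_0(0)$, such that
\begin{equation}\label{T}
T\asymp\sqrt{\kappa^{-1}\ln X}
\end{equation}
whenever $X=\nm{x_1(0)}+\nm{x_2(0)}\ge X_0$.

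(ii) The functions $x_1$, $\dot x_1$ and $L_0$ are all bounded if and only if $D<\infty$.

(iii) If $D<\infty$, then
\begin{align}
\limsup_{t\to\infty}\nm{x_1(t)}&\asymp\cR_f(L_\infty),\label{R}\\
\limsup_{t\to\infty}\nm{\dot x_1(t)}&\asymp\cV_f(L_\infty).\label{V}
\end{align}

(iv) If $D<\infty$ and $\kappa>0$, then $\limsup_{t\to\infty}\nm{x_1}\le\varepsilon$ and $\cR_f(L_\infty)\le C\varepsilon$. Moreover, there are numbers $L_*\ge L_0(0)$ with $\overline{\cR}_f(L_*)\le c\varepsilon$, and for each of them
\begin{equation}\label{gain}
L_\infty^2\le L_*^2+C\kappa\ln Q,
\end{equation}
where, with $D_0=\sup_{0\le t\le2/L_0(0)}\nm{f(t)-f(0)}$,
\[
Q=2+\frac{L_*^2+\kappa}{L_0(0)^2}+\frac{\nm{x_1(0)}}{\varepsilon}+\frac{\nm{x_2(0)}+D_0}{\varepsilon L_0(0)}.
\]
\end{proposition}

\begin{IEEEproof}
In Steps 1--3 we write $L=L_0(t)$.

\emph{Step 1: a Lyapunov inequality for rough disturbances.}
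Let $r>0$, $t_*\ge0$ and $L_*\ge L_0(t_*)$. Assume that
\begin{equation}\label{hyp}
\nm{\Delta_s^2w(t)}\le\vartheta^mr+L_*^{m-1}s^m
\end{equation}
for $t\ge t_*$ and $0\le s\le1/L_*$. The constant $\vartheta\in(0,1/4]$ is fixed below and depends only on $m,k_1,\dots,k_4$.

Put $h=\vartheta/(L_*\nu_0(L_*r))$. Since $\nu_0(s)^{-m}\le s$, we have $L_*^{m-1}h^m\le\vartheta^mr$. Lemma~\ref{stek} provides $\bar w$ and $\eta=w-\bar w$ with
\[
\nm\eta\le2\vartheta^mr,\qquad\nm{\ddot{\bar w}}\le18\vartheta^{m-2}rL_*^2\nu_0(L_*r)^2 .
\]
Define the new states
\[
e=L(x_1-\eta),\qquad\zeta=z+\dot{\bar w}.
\]
In the time variable $\int L\,dt$ they satisfy \eqref{shift} with $p=0$ and
\begin{align*}
g&=g_0+(\dot L/L^2)e,\qquad g_0=\phi_1(e)-\phi_1(e+L\eta),\\
q&=\phi_2(e)-\phi_2(e+L\eta)+\ddot{\bar w}/L .
\end{align*}
Let $\Sigma=\sigma_0(Lr)$, which is nondecreasing in $t$, and let $A=\max\{1,L_*/L\}$. Note that $L_*\nu_0(L_*r)\le AL\nu_0(Lr)$. Lemma~\ref{inc}, \eqref{scale} and \eqref{comp} give
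\[
\nm{g_0}\le C\vartheta^{m-1}\Sigma,\qquad\nm q\le C\vartheta^{m-2}A^2\Sigma\ell_0(\Sigma).
\]

Put $Y=Y_0(e,\zeta)$ and $y=Y/\Sigma$. By \eqref{Yeq}, there is a constant $\bar y\in(0,1)$ such that $y\le2\bar y$ implies $\sigma_0(\nm e)\le\Sigma/4$, and hence $\nm e\le Lr/4$. As $\nm\eta\le r/4$,
\begin{equation}\label{inside}
y\le2\bar y\quad\Longrightarrow\quad\nm{x_1}\le r/2 .
\end{equation}
If $y\ge\bar yA^{2/(1-\beta)}$, then $Y\ge\bar y\Sigma$ and, by \eqref{scale}, $Y\ell_0(Y)\ge\bar yA^2\Sigma\ell_0(\Sigma)$. Since $m>2$, we can fix $\vartheta$ so small that in this region $g_0$ and $q$ contribute at most $c_0Y\ell_0(Y)$ to \eqref{Ydot}. The remaining part of $g$ is estimated by \eqref{Yeq}. Returning to the time $t$, we obtain
\begin{equation}\label{ydot}
\dot y\le\Big(-c_0L+C\frac{\dot L}{L}\Big)y\quad\text{if }y\ge\bar yA^{2/(1-\beta)}.
\end{equation}
In particular, for $t\ge t_*$,
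\begin{equation}\label{ybd}
y(t)\le\max\Big\{y(t_*),\Big(\frac{L_*}{L_0(t_*)}\Big)^{\frac2{1-\beta}}\Big\}\Big(\frac{L}{L_0(t_*)}\Big)^{C}.
\end{equation}

\emph{Step 2: boundedness and the final gain.}
If $x_1,\dot x_1,L_0$ are bounded, so are $x_2$ and $\dot z$. Then $f=x_2-z$ gives $D<\infty$.

Conversely, let $D<\infty$. Since $\Delta_s^2w(t)=\int_t^{t+s}\Delta_sf$, we have $\overline{\cR}_f(L_*)\le D/L_*$ for $L_*\ge1$. So there are $L_*\ge L_0(0)$ with $\overline{\cR}_f(L_*)\le\vartheta^m\varepsilon$. For any of them, \eqref{hyp} holds with $r=\varepsilon$ and $t_*=0$. We have $\Sigma(0)\ge\varepsilon L_0(0)$ and
\begin{align*}
\sigma_0(\nm{e(0)})&\le(1+\nm{x_1(0)}/\varepsilon)\Sigma(0),\\
\nm{\zeta(0)}&\le\nm{x_2(0)}+3D_0 ,
\end{align*}
so that $y(0)\le CQ$.

If $L_\infty\le L_*$, then \eqref{gain} is clear. Otherwise $\kappa>0$, and we let $t_1$ be the first time at which $L=L_*$. After $t_1$ we have $A=1$, and $\dot L=0$ on $\{y\le2\bar y\}$ by \eqref{inside}. Hence, by \eqref{ydot}, the set $\{y\le\bar y\}$ is forward invariant after $t_1$, and the gain is frozen on it. As long as $y>\bar y$, \eqref{ydot} gives
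\[
c_0\int_{t_1}^tL\le\ln\frac{y(t_1)}{\bar y}+C\ln\frac L{L_*}.
\]
Put $Z=(L^2-L_*^2)/\kappa$. Then $Z\le2\int_{t_1}^tL$ and $L^2\le(L_*^2+\kappa)(1+Z)$. Using \eqref{ybd} at $t_1$, we get
\[
Z\le C\ln Q+C\ln(1+Z).
\]
Therefore $Z\le C\ln Q$, which proves \eqref{gain}.

Now \eqref{ybd} shows that $e$ and $\zeta$ are bounded. So is $f-\dot{\bar w}$, by Lemma~\ref{stek} and $D<\infty$. Hence $x_1$, $x_2=\zeta+f-\dot{\bar w}$ and $\dot x_1$ are bounded, which proves (ii).

If $\kappa>0$, the set $\{t:\nm{x_1}>\varepsilon\}$ has measure at most $L_\infty/\kappa$. Since $x_1$ is Lipschitz, $\limsup\nm{x_1}\le\varepsilon$. The remaining assertion $\cR_f(L_\infty)\le C\varepsilon$ of (iv) will follow from \eqref{R}.

\emph{Step 3: the settling time.}
Let $f$ be constant. Then $L_\infty<\infty$ by Step 2. For $Y=Y_0(Lx_1,x_2)$, Lemma~\ref{lyap} gives
\[
\dot Y\le-2c_0L(Y+Y^{1-\beta})+C_2(\dot L/L)Y
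\]
with a constant $C_2$. The function $U=(L_\infty/L)^{C_2}Y\ge Y$ thus satisfies the fast finite-time inequality \cite{Yu}
\[
\dot U\le-2c_0L(U+U^{1-\beta}).
\]
So $\ln(1+U^\beta)$ decreases at rate at least $2c_0\beta L$ while $U>0$. Hence $U$ vanishes at a finite time $T$, remains zero, and
\begin{equation}\label{clock}
2c_0\beta\int_0^TL\le\ln(1+U(0)^\beta).
\end{equation}

Now let $\kappa>0$ and let $X$ be large. Here ``large'' and $O(\cdot)$ may depend on the data allowed for $X_0$. Taking $L_*=L_0(0)$ in \eqref{gain} gives $L_\infty^2=O(\ln X)$. Hence $U(0)\le X^2$ and $\int_0^TL\le C\ln X$.

The function $\psi=1+L\nm{x_1}+\nm{x_2}$ satisfies $|\dot\psi|\le(CL+\dot L/L)\psi$, and $L\le L_0(0)+\kappa t$. Put $T_1=c_1\sqrt{\kappa^{-1}\ln X}$, with a small $c_1>0$ depending only on $m,k_1,\dots,k_4$. Integration gives $\psi\ge\sqrt X$ on $[0,T_1]$. Thus $T>T_1$.

It remains to show that the gain grows during a fixed fraction of this interval. Let $\mathcal E=\{t\le T_1:\nm{x_1(t)}\le\varepsilon\}$. For $t\in\mathcal E$, the vector $v=x_2(t)$ satisfies $\nm v\ge\sqrt X/2$, so $h_t=4\varepsilon/\nm v\le1/2$. On $[t,t+2h_t]$, as long as $\nm{x_1}\le14\varepsilon$, system \eqref{sys} gives
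\[
\nm{\dot x_1-v}=O(\ln X)\le\nm v/2 .
\]
This keeps $\nm{x_1}\le13\varepsilon$, so the estimate holds on the whole interval. Consequently,
\[
\nm{x_1(t+s)}\ge s\nm v/2-\varepsilon>\varepsilon\quad\text{for }h_t<s\le2h_t .
\]
Start at the first point of $\mathcal E$, if there is one, and always restart at its first point not yet covered. Since $x_2$ is bounded, this covers $\mathcal E$ by finitely many disjoint intervals $[t,t+2h_t]\subset[0,T_1+1]$ whose second halves avoid $\mathcal E$. So $\mathcal E$ has measure at most $(T_1+1)/2$, and $L_0(T_1)\ge\kappa T_1/4$. Finally,
\[
(T-T_1)\kappa T_1/4\le\int_0^TL\le C\ln X ,
\]
whence $T\le CT_1$. This proves (i).

\emph{Step 4: reduction of (iii) to unit gain.}
Let $D<\infty$ and now write $L=L_\infty$. Put
\begin{gather*}
P(t)=\int_0^t[L\phi_2(Lx_1)-L_0\phi_2(L_0x_1)],\qquad\tilde z=z-P,\\
\tilde f=f+P+\phi_1(Lx_1)-\phi_1(L_0x_1).
\end{gather*}
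Then $(x_1,\tilde z)$ solves \eqref{sys} with the constant gain $L$ and the disturbance $\tilde f$. As $x_1$ is bounded and $L_0\to L$, we have $\Delta_h(\tilde f-f)(t)\to0$ as $t\to\infty$, uniformly for bounded $h$. Since $S_H$ is $1$-Lipschitz, $f$ and $\tilde f$ have the same $\cR$ and $\cV$.

Next, replace $t$ by $Lt$ and $x_1$ by $x=Lx_1$. This multiplies both sides of \eqref{R} by $L$, leaves both sides of \eqref{V} unchanged, and makes the gain equal to one. It therefore suffices to treat
\begin{equation}\label{unit}
\dot x=-\phi_1(x)+z+f,\qquad\dot z=-\phi_2(x),
\end{equation}
with $R=\limsup\nm x$ and $V=\limsup\nm{\dot x}$ finite.

\emph{Step 5: proof of \eqref{R}.}
Up to a constant, $w=x+\int\phi_1(x)-\int z$. For $R'>R$, large $t$ and $h\le1$, it follows that
\[
\nm{\Delta_h^2w(t)}\le4R'+2h\varphi_1(R')+h^2\varphi_2(R').
\]
Young's inequality with the exponents $m$ and $m/2$ bounds the right side by $CR'+h^m$. Hence $\cR_f(1)\le CR$.

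Conversely, if $\vartheta^mr>\cR_f(1)$, then \eqref{hyp} holds with $L_*=1$ and a large $t_*$. Apply Step 1 with constant gain. By \eqref{ydot} and \eqref{inside}, $R\le r/2$. Hence $R\le C\cR_f(1)$.

\emph{Step 6: the lower bound in \eqref{V}.}
Let $V'>V$, let $t$ be large and $0<h\le1$. Put $p=x(t)$ and $H=h^{m-1}$. On $[t,t+2h]$ we have $\nm{x-p}\le2V'h$. Let $a$ be either $\Delta_hf(t)$ or $\Delta_hf(t+h)$. From $f=\dot x+\phi_1(x)-z$ and Lemma~\ref{inc},
\begin{equation}\label{aest}
\nm{a-h\phi_2(p)}\le CV'\big(1+h\nu_p(V'h)\big)^2 .
\end{equation}
If $\nm{\phi_2(p)}\ge h^{m-2}/2$, then $\nm p\ge ch^m$ and $h\nu_p(V'h)\le C$. So the two values of $a$ differ by at most $CV'$.

Otherwise, use $h\nu_p(V'h)\le1+(H/V')^\mu$ and $2\mu<1$. By Young's inequality, the right side of \eqref{aest} is at most $CV'+H/2$. Then $\nm a\le CV'+H$, so $\nm{S_H(a)}\le CV'$ for both values of $a$.

In either case $\Psi_f(t,h;1)\le CV'$. Hence $\cV_f(1)\le CV$.

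\emph{Step 7: the upper bound in \eqref{V}.}
We shall choose an integer $K\ge1$, then an integer $J\ge K$, and then $c_*>0$, all depending only on $m,k_1,\dots,k_4$. The constants $c,C$ in this step do not depend on these choices. The number
\[
\rho=K^{m-1}J^{2-m}+J^2c_*
\]
can be made as small as we wish once $K$ is fixed. Suppose, for a contradiction, that $\cV_f(1)<c_*V$.

Take any $t_0$ so large that, for $t\ge t_0-K-1$, we have $\nm{\dot x}\le2V$ and $\sup_{s\le1}\Psi_f(t,s;1)\le c_*V$. Put $p_0=x(t_0)$, define $r$ by $\sigma_{p_0}(r)=V$, and let
\[
\lambda=\nu_{p_0}(r)=V/r,\qquad I=[t_0-K/\lambda,\,t_0].
\]
For $1\le j\le K$ and $t_0-j/\lambda\le t\le t_0$, we have $\nm{x(t)-p_0}\le2jr$. Hence, by Lemma~\ref{inc},
\begin{equation}\label{near}
\nm{\phi_i(x(t))-\phi_i(p_0)}\le Cj\lambda^{i-1}V,\quad i=1,2.
\end{equation}

Apply Lemma~\ref{dich} with $h=K/(J\lambda)$ and $M=c_*V$. On $I$ we can write $f(t)=f_0+bt+g(t)$, where $G=\sup_I\nm g$ satisfies
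\begin{align*}
&\text{(a)}\quad G\le C\rho V,\qquad\text{or}\\
&\text{(b)}\quad b=0\ \text{ and }\ G\le C\rho(V+\lambda^{1-m}).
\end{align*}
The function $\dot x+\phi_1(x)-g=z+f_0+bt$ has derivative $b-\phi_2(x)$. Integrating over $[t_0-1/\lambda,t_0]$ and using \eqref{near} with $j=1$, we find
\begin{equation}\label{slope}
\nm{\phi_2(p_0)-b}\le C\lambda(V+G).
\end{equation}
In case (b), \eqref{sub} gives
\[
\lambda^{1-m}\le(\nm{p_0}+r)^{1-\mu}\le\nm{p_0}^{1-\mu}+V,
\]
while $\nm{\phi_2(p_0)}\ge c\lambda\nm{p_0}^{1-\mu}$. Thus \eqref{slope} yields
\[
\nm{p_0}^{1-\mu}\le CV+C\rho(\nm{p_0}^{1-\mu}+V).
\]
For small $\rho$, this implies $\nm{p_0}^{1-\mu}\le CV$. So $G\le C\rho V\le V$ in both cases.

The map $\phi_2$ is a bijection of $\mathbb R^n$. Let $p=\phi_2^{-1}(b)$. By \eqref{slope}, $\nm{\phi_2(p)-\phi_2(p_0)}\le Cr\nu_{p_0}(r)^2$. Lemma~\ref{inc} and \eqref{scale} then give $\nm{p-p_0}\le Cr$, and consequently
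\begin{equation}\label{pp}
\begin{gathered}
\nm{\phi_1(p)-\phi_1(p_0)}\le CV,\\
\nm p^{1-\mu}\le C(\nm{p_0}^{1-\mu}+V).
\end{gathered}
\end{equation}
On $I$, the states
\[
e=x-p,\qquad\zeta=z+f_0+bt-\phi_1(p)
\]
satisfy \eqref{shift} with $q=0$. By \eqref{near} and \eqref{pp}, $\nm{F_1(e)}\le CKV$. Also $\zeta=\dot x+F_1(e)-g$. Hence $Y_p\le CKV$ on $I$. Together with \eqref{pp} and \eqref{comp}, this gives
\[
\ell_p(Y_p)\ge cK^{-\beta}\ell_{p_0}(V)\ge cK^{-\beta}\lambda .
\]
By \eqref{Ydot}, $\dot Y_p\le-cK^{-\beta}\lambda Y_p$ whenever $Y_p>CG$. Since $I$ has length $K/\lambda$,
\begin{align*}
\nm{\dot x(t_0)}&\le CY_p(t_0)+G\\
&\le C\big(K\exp(-cK^{1-\beta})+\rho\big)V .
\end{align*}
As $\beta<1$, we can choose $K$, and then $J$ and $c_*$, so that the right side is at most $V/2$. This holds for every large $t_0$, which contradicts the definition of $V>0$. Hence $V\le\cV_f(1)/c_*$. This proves (iii) and completes (iv).
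\end{IEEEproof}

\begin{remark}
Proposition~\ref{main} contains Proposition~1 of \cite{Wang}, because $\nm d\le\delta$ implies $D\le\delta$. It also covers jumps of $f$ and unbounded $d$. Condition \eqref{old} forces $k_4>k_2^2$. For example, it excludes a critically damped linear part, $k_4=k_2^2/4$, which is now allowed.
\end{remark}

\begin{remark}
For periodic $f$ we have $\overline{\cR}_f=\cR_f$. By \eqref{R} with $\kappa=0$, the condition on $L_*$ in (iv) then holds for every constant gain $L_*\ge L_0(0)$ whose steady-state error is at most $c\varepsilon$. So $L_\infty^2$ exceeds the square of any such gain by at most $C\kappa\ln Q$.
\end{remark}

\begin{corollary}\label{zero}
In the setting of Proposition~\ref{main}, let $D<\infty$. As $t\to\infty$,
\begin{align*}
x_1\to0&\iff\sup_{0\le h\le1}\nm{\Delta_h^2w(t)}\to0,\\
\dot x_1\to0&\iff\sup_{0\le h\le1}\nm{\Delta_h^2f(t)}\to0 .
\end{align*}
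\end{corollary}

\begin{IEEEproof}
By \eqref{Jid}, the range $h\le1$ may be replaced by any other bounded range $h\le h_0$, $h_0>0$. So we may rescale to $L_\infty=1$. The conditions on the right clearly imply $\cR_f(1)=0$ and $\cV_f(1)=0$, respectively.

If $\cR_f(1)=0$, then \eqref{Jid} gives $\limsup_t\sup_{h\le1}\nm{\Delta_h^2w}\le J^{2-m}$. If $\cV_f(1)=0$, then Lemma~\ref{dich} with $h=2/J$ and $M\to0$ gives $\limsup_t\sup_{h\le1}\nm{\Delta_h^2f}\le CJ^{2-m}$. Let $J\to\infty$ and apply (iii).
\end{IEEEproof}

\begin{corollary}\label{class}
In the setting of Proposition~\ref{main}, let $0\le\alpha\le1$, $\delta>0$ and $\nm{\Delta_hf(t)}\le\delta h^\alpha$ for all $t\ge0$, $h>0$. Put $L=L_\infty$ and
\[
h_*=\min\big\{1/L,\ (\delta L^{1-m})^{1/(m-1-\alpha)}\big\}.
\]
Then
\[
\limsup_{t\to\infty}\nm{x_1}\le C\delta h_*^{1+\alpha},\qquad
\limsup_{t\to\infty}\nm{\dot x_1}\le C\delta h_*^{\alpha}.
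\]
For every constant gain $L$, both bounds are attained in this class, up to constant factors. If $\alpha=1$ and $\dot f$ is Lipschitz with constant $\delta'$, then also
\begin{equation}\label{super}
\limsup_{t\to\infty}\nm{\dot x_1}\le C\delta'h_*^2 .
\end{equation}
\end{corollary}

\begin{IEEEproof}
For $h_*<h\le1/L$ we have $\delta h^\alpha\le(Lh)^{m-1}$, so these steps contribute nothing to $\cR_f$ or $\cV_f$. For $h\le h_*$, use $\nm{\Delta_h^2w}\le\delta h^{1+\alpha}$ and $\Psi_f\le\nm{\Delta_h^2f}$. The last norm is at most $2\delta h^\alpha$, and at most $\delta'h^2$ in the Lipschitz case.

For sharpness, take $a=5^{-1/(m-2)}h_*$, a unit vector $v$, and $f=\pi^{-1}\delta a^\alpha\cos(\pi t/a)v$. This $f$ belongs to the class, and $(La)^{m-1}\le\delta a^\alpha/5$. The step $h=a$ gives $\cR_f(L)\ge(4/\pi^2-1/5)\delta a^{1+\alpha}$ and $\cV_f(L)\ge2(2/\pi-1/5)\delta a^\alpha$.
\end{IEEEproof}

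\section{Analytical Examples}

Consider the multivariable plant $\dot x_1=u+f(t)$. The controller
\[
u=-\phi_1(L_0x_1)+z,\qquad\dot z=-L_0\phi_2(L_0x_1)
\]
produces the closed loop \eqref{sys}. The conclusions below are consequences of Section III and do not rest on simulations.

\subsection{Example I: Constant disturbance}

The simulations in \cite{Wang} use $m=3$, $k_1=2$, $k_2=2.5$ and $k_3=4$. For these values, \eqref{old} requires $k_4>26.7$. By Proposition~\ref{main}(i), every $k_4>0$ gives finite-time convergence. For $\kappa>0$, the settling time grows like $\sqrt{\ln X}$. In particular, it is not bounded uniformly in the initial state.

\subsection{Example II: Time-varying disturbance}

Let $f=a\cos(\Omega t)v$ with $a>0$ and $\nm v=1$. Then $\overline{\cR}_f(L)\le4a/\Omega$ for every $L$. For large $\Omega$ we may therefore take $L_*=L_0(0)$ in \eqref{gain}, and $D_0\le2a$. So the final gain is bounded uniformly as $\Omega\to\infty$. The step $h=\pi/\Omega$ then gives $\cR_f(L_\infty)\ge2a/\Omega$ for large $\Omega$, and hence
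\[
\limsup_{t\to\infty}\nm{x_1}\asymp a/\Omega .
\]
An estimate based only on $\sup\nm d=a\Omega$ cannot detect this decay.

For $f=\sin(t^2)v$, the derivative $d$ is unbounded, but $D\le2$ and $w$ converges. The gain stays bounded, and Corollary~\ref{zero} gives $x_1\to0$.

\subsection{Example III: Disturbance observer}

Let $e_1=x_1-\hat x_1$, adapt $L_0$ by \eqref{adapt} with $e_1$ in place of $x_1$, and set
\[
\dot{\hat x}_1=u+\hat f,\quad\hat f=\phi_1(L_0e_1)-z,\quad\dot z=-L_0\phi_2(L_0e_1).
\]
Then $e_1$ solves \eqref{sys}, and $\dot e_1=f-\hat f$ is the estimation error. By Corollary~\ref{zero}, this error tends to zero for ramps and for $\dot f=\sin(\sqrt t)v$. It does not tend to zero for any nonconstant periodic $f$.

Finally, take the test case of \cite{Wang}, namely $m=3$ and $f=[\sin t\ \ 2\cos4t\ \ 2\cos2t]^T$. Let $L=L_\infty$ be large. Over all disturbances with the same derivative bound, the best possible estimate is of order $L^{-2}$, by Corollary~\ref{class}. For this particular $f$, \eqref{super} gives the order $L^{-4}$.

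Conversely, at $t\in2\pi\mathbb N$ and for $h=1/(4L^2)$, we have $\nm{\Delta_hf}\ge\sin h\ge2(Lh)^2$ and $\nm{\Delta_h^2f}\ge h^2$. So \eqref{soft} gives $\cV_f(L)\ge h^2/3$, and
\[
\limsup_{t\to\infty}\nm{f-\hat f}\asymp L^{-4}.
\]

\section{Conclusion}

For $m>2$ and arbitrary positive design gains, we have characterized the locally bounded disturbances under which the adaptive multivariable smooth second-order sliding mode loop is bounded. For each such disturbance, the ultimate bounds of the sliding variable and of its derivative have been determined, in terms of the final gain, up to factors that depend only on $m$ and the design gains. For a positive adaptation rate, we have also bounded the final gain and found the order of the settling time for constant disturbances and large initial states. The numerical values of the constants have not been computed, and the discontinuous case $m=2$ is not covered.

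\end{document}
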